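# Convexified Minty Vector Variational Inequalities, Monotonicity and Efficient Frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point solves the convexified Minty vector variational inequality of Crespi, Ginchev and Rocca when it solves a scalar Minty inequality for some weight. We determine which nonempty compact sets of pairs (weight, solution) arise in this way on compact convex feasible sets, when auxiliary variables are allowed. They are exactly the sets closed under uncorrelated averaging. If every weight has a solution, the same pairs are produced by an affine monotone map in a larger space.

We apply this to the comparison with vector optimization. Suppose that the map is continuous and that each scalarized Minty solution is the only Stampacchia solution for its weight. With two or three criteria, the solution set is then homeomorphic to part of an efficient frontier with the same number of criteria. With four criteria this fails, even for an affine monotone map: the proper solutions can form the decomposition space of Bing and Armentrout.

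## 1. Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $F:K\to\mathbb R^n$. The scalar inequalities of Stampacchia and Minty ask for $x^*\in K$ such that, respectively,

$$VI(F,K)\qquad\qquad \langle F(x^*),y-x^*\rangle\ge 0,\quad\forall y\in K,$$

$$MVI(F,K)\qquad\qquad \langle F(y),y-x^*\rangle\ge 0,\quad\forall y\in K.$$

We use three classical facts freely (see [5, 14]). If $F$ is continuous, every Minty solution is a Stampacchia solution. If $F$ is also monotone, the two solution sets coincide and are nonempty. If $F$ is the gradient of $f$, every Minty solution minimizes $f$ over $K$, and every minimizer is a Stampacchia solution.

In the scalar case the solution set reveals little about $F$. It is compact and convex, and every nonempty set of this kind is the solution set of the zero map on itself, which is both monotone and a gradient.

For a matrix valued map $F:K\to\mathbb R^{l\times n}$ and an ordering cone $C\subseteq\mathbb R^l$, put
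$$\Theta(x)=\{F(y)(y-x)\mid y\in K\}.$$
Giannessi's weak Minty vector inequality [10] requires that $\Theta(x^*)$ miss $-\operatorname{int}C$. Crespi, Ginchev and Rocca [5] showed that, for a Jacobian $F=f'$, this does not imply weak efficiency. They studied the convexified inequality and its proper version,

$$CMVVI(F,K)\qquad\qquad \operatorname{conv}\Theta(x^*)\cap(-\operatorname{int}C)=\emptyset,$$

$$CMVVI^P(F,K)\qquad\qquad \operatorname{cl}\operatorname{cone}\Theta(x^*)\cap(-C)=\{0\},$$

where $\operatorname{cone}$ denotes the convex conical hull. These imply weak and proper efficiency, respectively, with no convexity assumption on $f$.

Both definitions make sense for an arbitrary $F$. We ask what their solution sets can be. In particular, do they yield anything that monotone maps do not, and anything that optimization problems do not?

Earlier work on solution sets of monotone vector inequalities concerns mainly connectedness and the number of components [13, 16, 18]. Efficient sets of smooth strongly convex problems are continuous images of a simplex, and are diffeomorphic to it under a rank condition [12]. In another direction, monotonicity of a given scalar operator can be characterized by the solvability of all its restricted and linearly perturbed Minty inequalities [15]. Here we fix the solutions and allow the map and the feasible set to change.

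Sec. 2 characterizes the possible sets of pairs (weight, solution). It shows that, in the presence of auxiliary variables, the only trace left by monotonicity is the existence of a solution for every weight. Sec. 3 compares solution sets with efficient frontiers under a uniqueness assumption, and shows that a topological difference first appears with four criteria. It relies on theorems of Moore and Armentrout, which are stated there. Sec. 4 discusses the limits of the results.

## 2. Solution Graphs and Monotonicity

Throughout the paper, feasible sets are nonempty, compact and convex. The cone $C\subseteq\mathbb R^l$ is closed, convex and pointed, with nonempty interior, and $C^*$ is its positive polar. We fix $e\in\operatorname{int}C$ and put
$$H=\{\lambda\in\mathbb R^l\mid\lambda^\top e=1\},\qquad \Lambda=H\cap C^*,\qquad \Lambda^\circ=H\cap\operatorname{int}C^*.$$
The set of weights $\Lambda$ is compact and convex, and $\Lambda^\circ\neq\emptyset$ is its interior in $H$. A map $F$ is *$C$-monotone* if $(F(y)-F(x))(y-x)\in C$ for all $x,y\in K$. We write $S(F,K)$ and $S^P(F,K)$ for the solution sets of $CMVVI(F,K)$ and $CMVVI^P(F,K)$.

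**Proposition 1** ([5, Lemmas 1–3]). *A point belongs to $S(F,K)$ if and only if it solves $MVI(\lambda^\top F,K)$ for some $\lambda\in\Lambda$. It belongs to $S^P(F,K)$ if and only if this holds for some $\lambda\in\Lambda^\circ$.*

Both sets are therefore determined by the following object.

**Definition 1.** *The solution graph of $F$ on $K$ is*
$$\Gamma(F,K)=\{(\lambda,x)\in\Lambda\times K\mid \lambda^\top F(y)(y-x)\ge0,\ \forall y\in K\}.$$

This set is compact, whatever the map $F$. When $n\ge m$, we identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}\subseteq\mathbb R^n$. Thus auxiliary variables are required to vanish at every solution.

**Definition 2.** *Let $(\bar\lambda,\bar x)=\sum_j t_j(\lambda_j,x_j)$ be a finite convex combination of points of $\Lambda\times\mathbb R^m$. It is an uncorrelated average of these points when*
$$\sum_j t_j\lambda_jx_j^\top=\bar\lambda\bar x^\top. \tag{1}$$
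*A set is closed under uncorrelated averaging when it contains every uncorrelated average of its points.*

Condition (1) holds if all the $\lambda_j$ are equal, or if all the $x_j$ are equal. Hence such a set has convex sections in each variable, that is, it is bi-convex in the sense of [3]. The converse fails.

*Example 1.* Let $C=\mathbb R^2_+$ and $e=(1,1)$, and represent the weight $(t,1-t)$ by $t$. The four pairs $(t,x)$ given by
$$(0,1),\qquad(1/3,3),\qquad(2/3,0),\qquad(1,2)$$
form a bi-convex set. Their average with equal coefficients is $(1/2,3/2)$. It is uncorrelated, since the average of $tx$ is $3/4$.

For $p=(A,b)\in\mathbb R^{l\times m}\times\mathbb R^l$, put $\psi_p(\lambda,x)=\lambda^\top(Ax+b)$. With a set $\Gamma\subseteq\Lambda\times\mathbb R^m$ we associate the closed convex cone
$$P(\Gamma)=\{p\mid\psi_p\ge0\text{ on }\Gamma\}.$$
The next lemma adapts the usual separation argument for polyconvex hulls (see [6]).

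**Lemma 1.** *Let $\Gamma\subseteq\Lambda\times\mathbb R^m$ be nonempty and compact. A pair $(\bar\lambda,\bar x)\in\Lambda\times\mathbb R^m$ is an uncorrelated average of points of $\Gamma$ if and only if $\psi_p(\bar\lambda,\bar x)\ge0$ for all $p\in P(\Gamma)$.*

*Proof.* Put $T(\lambda,x)=(\lambda x^\top,\lambda)$, so that $\psi_p=\langle p,T\rangle$. Multiplying (1) on the left by $e^\top$ gives $\bar x=\sum_jt_jx_j$. Hence $(\bar\lambda,\bar x)$ is an uncorrelated average of points of $\Gamma$ exactly when
$$T(\bar\lambda,\bar x)\in\operatorname{conv}T(\Gamma).$$
In that case all the stated inequalities hold.

Otherwise, some affine function is nonnegative on the compact convex set $\operatorname{conv}T(\Gamma)$ and negative at $T(\bar\lambda,\bar x)$. Its composition with $T$ has the form
$$\lambda^\top(Ax+b)+\gamma=\lambda^\top(Ax+b+\gamma e).$$
Thus $p=(A,b+\gamma e)$ belongs to $P(\Gamma)$, and $\psi_p(\bar\lambda,\bar x)<0$. ∎

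**Theorem 1.** *For a nonempty compact set $\Gamma\subseteq\Lambda\times\mathbb R^m$, the following are equivalent:*

i) *$\Gamma=\Gamma(F,K)$ for some $n\ge m$, some $K\subseteq\mathbb R^n$ and some map $F:K\to\mathbb R^{l\times n}$;*

ii) *$\Gamma$ is closed under uncorrelated averaging;*

iii) *$\Gamma=\Gamma(f',K)$ for some $K\subseteq\mathbb R^{m+1}$ and some $C^\infty$ function $f:\mathbb R^{m+1}\to\mathbb R^l$.*

*Proof.* Clearly iii) implies i). For fixed $y$, the function $\lambda^\top F(y)(y-x)$ is linear in $(\lambda x^\top,\lambda)$, so its nonnegativity passes to uncorrelated averages. Since $K$ is convex, i) implies ii).

Assume ii). Take a closed ball $B$ with $\Gamma\subseteq\Lambda\times B$, and put $K=B\times[0,1]$. Choose a sequence $p_j=(A_j,b_j)$, $j\ge1$, which is dense in
$$\{p\in P(\Gamma)\mid |\psi_p|\le1\text{ on }\Lambda\times B\},$$
and write $\psi_j=\psi_{p_j}$. By Lemma 1,
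$$(\lambda,x)\in\Gamma\iff\psi_j(\lambda,x)\ge0\quad\forall j. \tag{2}$$

Let $c_j\ge0$ be a smooth function with compact support in $I_j=(2^{-j},2^{1-j})$. We choose it to be first nondecreasing, then equal to a positive constant on a nondegenerate interval, and then nonincreasing. In particular $|c_j'|$ is smooth. Define
$$f(u,h)=\sum_{j\ge1}\left[\Big(\int_0^h\frac{|c_j'(s)|}{s}\,ds\Big)e-\frac{c_j(h)}{h}(A_ju+b_j)\right],$$
where the $j$-th term is understood to be zero for $h\le2^{-j}$. After multiplying the $c_j$ by sufficiently small positive constants, the series and all its derivatives converge uniformly on bounded sets. Thus $f$ is smooth.

Let $\lambda\in\Lambda$ and $(u,h)\in K$ with $h>0$. Each term of $\lambda^\top f(u,h)$ is nonnegative, because its integral is at least $c_j(h)/h$ and $|\psi_j|\le1$. The terms with $2^{1-j}\le h$ are positive. Since $f(u,0)=0$, every minimizer of $\lambda^\top f$ over $K$ has the form $(x,0)$. Hence so does every solution of $MVI(\lambda^\top f',K)$.

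If $h$ lies in no $I_j$, then $f'(u,h)=0$. If $h\in I_j$, differentiation gives
$$\langle\lambda^\top f'(u,h),(u-x,h)\rangle
=\Big(|c_j'(h)|-c_j'(h)\psi_j(\lambda,u)\Big)+\frac{c_j(h)}{h}\psi_j(\lambda,x).$$
The first summand is nonnegative on $K$, and it vanishes on the interval where $c_j$ is a positive constant. So $(x,0)$ solves $MVI(\lambda^\top f',K)$ if and only if $\psi_j(\lambda,x)\ge0$ for all $j$. Now (2) gives iii). ∎

We next describe the solution graphs of monotone maps.

**Theorem 2.** *For a compact set $\Gamma\subseteq\Lambda\times\mathbb R^m$, the following are equivalent:*

i) *$\Gamma=\Gamma(F,K)$ for some $n\ge m$, some $K\subseteq\mathbb R^n$ and some continuous $C$-monotone $F$;*

ii) *$\Gamma$ is closed under uncorrelated averaging and projects onto $\Lambda$;*

iii) *$\Gamma=\Gamma(F,K)$ for some $K\subseteq\mathbb R^{m+l(m+1)}$ and some affine $C$-monotone $F$.*

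*Proof.* Clearly iii) implies i). Under i), each $\lambda^\top F$ is continuous and monotone, so its Minty inequality is solvable. Together with Theorem 1, this gives ii).

Assume ii). Take a closed ball $B$ with $\Gamma\subseteq\Lambda\times B$, and put
$$K=B\times\{p\in P(\Gamma)\mid\|p\|\le1\}.$$
For $z=(x,p)$ with $p=(A,b)$, define $F(z)$ by
$$\lambda^\top F(z)=\big(-A^\top\lambda,\ \ \lambda x^\top+(\lambda^\top e)A,\ \ \lambda+(\lambda^\top e)b\big),\qquad\lambda\in\mathbb R^l.$$
The right side is linear in $\lambda$ and affine in $z$, so $F$ is well defined and affine. For $z'=(x',p')$ with $p'=(A',b')$, expansion gives
$$F(z)(z-z')=(Ax'+b)-(A'x+b')+\langle p,p-p'\rangle e. \tag{3}$$
Adding the same identity with $z$ and $z'$ exchanged, we obtain
$$(F(z)-F(z'))(z-z')=\|p-p'\|^2e\in C.$$
So $F$ is $C$-monotone.

If $(\lambda,x_0)\in\Gamma$, then (3) yields
$$\lambda^\top F(z)\big(z-(x_0,0)\big)=\psi_p(\lambda,x_0)+\|p\|^2\ge\|p\|^2,\qquad\forall z=(x,p)\in K. \tag{4}$$
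Hence $\Gamma\subseteq\Gamma(F,K)$.

Conversely, let $z=(x,p)$ solve $MVI(\lambda^\top F,K)$, and therefore $VI(\lambda^\top F,K)$. By assumption there is $x_0$ with $(\lambda,x_0)\in\Gamma$. The left side of (4) is then nonpositive, so $p=0$. By (3), the Stampacchia inequality now reads $\psi_{p'}(\lambda,x)\ge0$ for all $p'\in P(\Gamma)$ with $\|p'\|\le1$. Lemma 1 gives $(\lambda,x)\in\Gamma$. ∎

**Corollary 1.** *Let $K\subseteq\mathbb R^n$, and let $F:K\to\mathbb R^{l\times n}$ be any map such that $MVI(\lambda^\top F,K)$ is solvable for every $\lambda\in\Lambda$. Then there are a compact convex set $\widetilde K\subseteq\mathbb R^{n+l(n+1)}$ and an affine $C$-monotone map $\widetilde F$ with $\Gamma(\widetilde F,\widetilde K)=\Gamma(F,K)$. In particular,*
$$S(\widetilde F,\widetilde K)=S(F,K),\qquad S^P(\widetilde F,\widetilde K)=S^P(F,K).$$

*Proof.* Apply Theorems 1 and 2 to $\Gamma(F,K)$, and then Proposition 1. ∎

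*Remark 1.* For $l=1$ every average is uncorrelated, and we recover the scalar description by convex sets. For continuous $C$-monotone maps, the convexified Minty, weak Minty and weak Stampacchia vector inequalities have the same solutions [5, Theorems 3 and 5]. The monotone examples below therefore apply to all three.

## 3. Efficient Frontiers

From now on $l\ge2$. A point $x\in K$ is *efficient* for $f:K\to\mathbb R^l$ if no $y\in K$ satisfies $f(x)-f(y)\in C\setminus\{0\}$. The image of the efficient points under $f$ is the *efficient frontier*.

Every efficient frontier in $\mathbb R^l$ embeds in $\mathbb R^{l-1}$. To see this, let $C$ contain the closed ball of radius $r>0$ about $e$. Write the difference of two points of the frontier as $w+te$, with $w\perp e$. Then $r|t|\le\|w\|$, since otherwise one point would dominate the other. So the orthogonal projection onto $e^\perp$ is injective on the frontier and has a Lipschitz inverse there.

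Theorem 1 gives no useful link with frontiers, because the function constructed there is constant on the solution set. We exclude this degeneracy as follows.

**Definition 3.** *The inequality $CMVVI(F,K)$ is determinate when $F$ is continuous and, for every $(\lambda,x)\in\Gamma(F,K)$, the point $x$ is the only solution of $VI(\lambda^\top F,K)$.*

For continuous $F$, this holds if every pair in $\Gamma(F,K)$ satisfies the strict Minty inequality used in [5, Theorem 7]:
$$\lambda^\top F(y)(y-x)>0,\qquad\forall y\in K,\ y\ne x.$$
For continuous $C$-monotone $F$, it means that each weight has exactly one solution.

We first settle the case of Jacobians.

**Proposition 2.**

i) *If $CMVVI(f',K)$ is determinate, then $f$ maps $S(f',K)$ homeomorphically onto a subset of its efficient frontier. In particular, $S(f',K)$ embeds in $\mathbb R^{l-1}$.*

ii) *Every nonempty compact subset of $\mathbb R^{l-1}$ is homeomorphic to the solution set of a determinate inequality $CMVVI(f',K)$, with $f$ of class $C^\infty$.*

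*Proof.* i) Let $(\lambda,x)\in\Gamma(f',K)$. Then $x$ minimizes $\lambda^\top f$. It is the only minimizer, because every minimizer solves $VI(\lambda^\top f',K)$. Hence $f(x)-f(y)\in C$ forces $y=x$. So $x$ is efficient, and $f$ is injective on the compact set $S(f',K)$.

ii) Place a copy $W$ of the given set in $\Lambda$. Choose a smooth function $\rho:\mathbb R^l\to[0,1/2]$ whose zero set is $W$ and whose Hessian has norm at most $1/4$. A series of sufficiently small bump functions will do. For $\lambda\in W$, Taylor's formula gives
$$\rho(u)\le\tfrac18\|u-\lambda\|^2,\qquad\|\rho'(u)\|\le\tfrac14\|u-\lambda\|. \tag{5}$$
Put $K=\Lambda\times[0,1]$ and, writing $\rho=\rho(u)$,
$$g(u,h)=\tfrac13h^3-\tfrac32\rho h^2+2\rho^2h,\qquad f(u,h)=\big(\tfrac12\|u\|^2+g(u,h)\big)e-u.$$
For $h>0$ we have $g=\frac h3\big[(h-\frac94\rho)^2+\frac{15}{16}\rho^2\big]>0$. Thus, for $\lambda\in\Lambda$, the only minimizer of $\lambda^\top f$ over $K$ is $(\lambda,0)$, and no other point can be a Minty solution. The expression to be tested is
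$$\langle\lambda^\top f'(u,h),(u-\lambda,h)\rangle
=\|u-\lambda\|^2+\big(4\rho h-\tfrac32h^2\big)\langle\rho'(u),u-\lambda\rangle+h(h-\rho)(h-2\rho).$$

If $\lambda\notin W$, this is negative at $u=\lambda$, $h=\frac32\rho(\lambda)$.

If $\lambda\in W$, we use (5) together with
$$|4\rho h-\tfrac32h^2|\le2,\qquad h(h-\rho)(h-2\rho)\ge h^3-3\rho.$$
The expression is then at least $\frac18\|u-\lambda\|^2+h^3$, so the strict Minty inequality holds. Hence $CMVVI(f',K)$ is determinate and $S(f',K)=W\times\{0\}$. ∎

For general maps we need some decomposition theory (see [7]). Let $X$ be a Euclidean space or a compact subset of one. A partition $G$ of $X$ into compact sets is an *upper semicontinuous (usc) decomposition* if the quotient map $X\to X/G$ is closed. The space $X/G$ is then separable and metrizable. A subset of $\mathbb R^d$ is *cellular* if it is the intersection of a sequence of topological closed $d$-balls, each contained in the interior of the previous one. Compact convex sets are cellular.

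We quote three results.

**Proposition 3.**

i) (Moore [17]) *If $G$ is a usc decomposition of $\mathbb R^2$ into continua which do not separate $\mathbb R^2$, then $\mathbb R^2/G$ is homeomorphic to $\mathbb R^2$.*

ii) (Armentrout [2]) *If $G$ is a usc decomposition of $\mathbb R^3$ into cellular sets and $\mathbb R^3/G$ is a 3-manifold, then $\mathbb R^3/G$ is homeomorphic to $\mathbb R^3$.*

iii) (Bing [4], Armentrout [1]; see also [9]) *There is a usc decomposition $G_0$ of $\mathbb R^3$ into points and straight segments such that $\mathbb R^3/G_0$ is not homeomorphic to $\mathbb R^3$. Its segments lie in a bounded set, and their lengths are bounded away from zero.*

The example in iii) was proposed by Bing, and Armentrout proved that its quotient differs from $\mathbb R^3$. We call $\mathbb R^3/G_0$ the *Bing–Armentrout space*. No other feature of its construction is used.

**Theorem 3.** *Let $l\in\{2,3\}$, and let $CMVVI(F,K)$ be determinate and solvable. Then $S(F,K)$ is homeomorphic to the solution set of a determinate inequality $CMVVI(f',K')$, where $f$ is a $C^\infty$ function with values in $\mathbb R^l$. In particular, it is homeomorphic to a subset of an efficient frontier in $\mathbb R^l$.*

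*Proof.* Let $W$ be the projection of $\Gamma(F,K)$ on $\Lambda$. By determinacy, $\Gamma(F,K)$ is the graph of a surjection $\sigma:W\to S(F,K)$. Since this graph is compact, $W$ is compact and $\sigma$ is continuous. The fibres of $\sigma$ are compact and convex.

Let $G$ consist of these fibres and the single points of $H\setminus W$. For a closed set $E\subseteq H$, the union of the elements of $G$ meeting $E$ is
$$E\cup\sigma^{-1}\big(\sigma(E\cap W)\big),$$
which is closed. So $G$ is usc. On the compact set $W$, the quotient map has the same fibres as $\sigma$. Hence $S(F,K)$ embeds in $H/G$.

If $l=2$, then $H/G$ is obtained from a line by collapsing disjoint compact intervals. It is a separable, connected, linearly ordered space without endpoints, and so is a line. If $l=3$, it is a plane by Proposition 3 i). Proposition 2 completes the proof. ∎

To see what happens for $l=4$, we must know which decompositions of the set of weights occur. Theorem 2 reduces this to a question about uncorrelated averages, which we can answer for segments of length bounded below.

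**Theorem 4.** *Let $\delta>0$, and let $G$ be a usc decomposition of $\Lambda$ into points and segments of length at least $\delta$. Then there are $n$, a compact convex set $K\subseteq\mathbb R^n$ and an affine $C$-monotone map $F$ with the following property. For each $\lambda\in\Lambda$, the inequality $MVI(\lambda^\top F,K)$ has exactly one solution $\sigma(\lambda)$, and the fibres of $\sigma$ are the elements of $G$.*

*Proof.* Let $\pi:\Lambda\to Q=\Lambda/G$ be the quotient map. We regard points of $Q$ as subsets of $\Lambda$, and we first construct coordinates on $Q$.

Put $\eta=\delta/(2\sqrt l)$. Consider the pairs of parallel hyperplanes on which one coordinate of $\mathbb R^l$ equals $r\eta$ and $(r+1)\eta$, with $r\in\mathbb Z$. List as $(E_i,E_i')$, $i=1,\dots,k$, the finitely many pairs whose members both meet $\Lambda$. Along each segment of $G$, some coordinate varies by at least $2\eta$. Hence the compact sets
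$$Q_i=\pi(\Lambda\cap E_i)\cap\pi(\Lambda\cap E_i')$$
together consist of exactly the segments of $G$.

A segment $q\in Q_i$ meets $E_i$ in a single point $a_i(q)$ and meets $E_i'$ in a single point $a_i'(q)$. The maps $a_i$ and $a_i'$ are inverses of continuous bijections between compact metric spaces, so they are continuous. By Tietze's theorem, extend them to continuous maps $Q\to\mathbb R^l$.

Define the *level* of a segment $q$ as the least $i$ with $q\in Q_i$, and give single points the level $k+1$. For $i=1,\dots,k+1$, choose a continuous $w_i:Q\to[0,1]$ with zero set $Q_1\cup\dots\cup Q_{i-1}$. Then
$$w_i(q)>0\iff\text{the level of }q\text{ is at least }i. \tag{6}$$
Since $w_{k+1}$ vanishes on all segments, the formula
$$s(\pi(\lambda))=w_{k+1}(\pi(\lambda))\,\lambda$$
defines a continuous map $s:Q\to\mathbb R^l$.

Let $\xi$ be the map whose components are all the $w_i$, $a_i$, $a_i'$ and $s$. It is injective. Indeed, (6) recovers the level $i$ of $q$ from $\xi(q)$. A point of $q$ is then given by $a_i(q)$ if $i\le k$, and by $s(q)/w_{k+1}(q)$ if $i=k+1$.

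Let $x(q)\in\mathbb R^m$ be the vector of all monomials of degree at most 6 in the coordinates of $\xi(q)$. The map $x$ is continuous and injective. Put
$$\Gamma=\{(\lambda,x(\pi(\lambda)))\mid\lambda\in\Lambda\}.$$
This set is compact and projects onto $\Lambda$. By Theorem 2, it suffices to show that it is closed under uncorrelated averaging.

Consider an uncorrelated average of points $(\lambda_j,x(q_j))$, with $\lambda_j\in q_j$ and $t_j>0$. Put $c=\sum_jt_j\lambda_j$ and $\bar q=\pi(c)$. Condition (1) reads $\sum_jt_j(\lambda_j-c)x(q_j)^\top=0$. Therefore
$$\sum_jt_j\langle v(q_j),\lambda_j-c\rangle=0 \tag{7}$$
for every $v:Q\to\mathbb R^l$ whose components are polynomials of degree at most 6 in $\xi$.

We claim that all the $q_j$ equal $\bar q$. Suppose not. Let $i$ be the highest level among the $q_j\ne\bar q$, and let $J$ be the set of indices $j$ such that $q_j\neq\bar q$ and $q_j$ has level $i$. Put
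$$D(q)=\|\xi(q)-\xi(\bar q)\|^2,\qquad\omega=Dw_i.$$
By (6), $\omega(q_j)>0$ for $j\in J$, and $\omega(q_j)=0$ for all other $j$. Also $c\notin q_j$ for $j\in J$.

If $i=k+1$, take $v=D\,(s-w_{k+1}c)$. Then (7) becomes
$$\sum_{j\in J}t_j\,\omega(q_j)\|\lambda_j-c\|^2=0,$$
which is impossible.

If $i\le k$, put $d=a_i'-a_i$ and take
$$v=\omega\,\big[\|d\|^2(a_i-c)-\langle a_i-c,d\rangle d\big],$$
which has degree at most 6. For $j\in J$, let $L_j$ be the line containing $q_j$. At $q_j$, the bracket is orthogonal to $d(q_j)\neq0$, while $\lambda_j-a_i(q_j)$ is parallel to $d(q_j)$. So (7) becomes
$$\sum_{j\in J}t_j\,\omega(q_j)\|d(q_j)\|^2\operatorname{dist}(c,L_j)^2=0.$$
Thus $c\in L_j\setminus q_j$ for every $j\in J$. It follows that $a_i(q_j)-c$ and $\lambda_j-c$ are nonzero vectors pointing in the same direction. The choice $v=\omega\,(a_i-c)$ now makes the left side of (7) positive, again a contradiction.

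The claim is proved. The average is therefore $(c,x(\bar q))$, which belongs to $\Gamma$. ∎

We also need a form of invariance of domain. Its proof follows the classical one based on Borsuk's theorem (see [8, §4]).

**Lemma 2.** *Let $g:\mathbb R^d\to\mathbb R^d$ be continuous, and suppose that each nonempty fibre of $g$ is a point or a compact segment. Then $g(\mathbb R^d)$ is open.*

*Proof.* Let $q$ be a fibre. After a translation, its midpoint is the origin. The set $N=\{u\mid\operatorname{dist}(u,q)<1\}$ is open, bounded and symmetric. For $t\in[0,1]$, put
$$g_t(u)=g(u)-g(-tu).$$
If $g_t(u)=0$, then $u$ and $-tu$ lie in one fibre. This fibre is convex, so it contains the origin and equals $q$. Hence $g_t$ has no zero on the boundary of $N$.

The map $g_1$ is odd, so $\deg(g_1,N,0)$ is odd by Borsuk's theorem. By homotopy invariance, $\deg(g,N,g(0))\ne0$. Therefore $g(N)$ contains a neighbourhood of $g(0)$. ∎

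**Theorem 5.** *Let $l=4$. There are $n$, a compact convex set $K\subseteq\mathbb R^n$ and an affine $C$-monotone map $F$ such that $CMVVI(F,K)$ is determinate and $S^P(F,K)$ is homeomorphic to the Bing–Armentrout space. Neither $S^P(F,K)$ nor $S(F,K)$ embeds in $\mathbb R^3$. Consequently, neither is homeomorphic to a subset of an efficient frontier in $\mathbb R^4$.*

*Proof.* Identify $H$ affinely with $\mathbb R^3$ so that all the segments of $G_0$ lie in a closed ball $B\subseteq\Lambda^\circ$. Apply Theorem 4 to the restriction of $G_0$ to $\Lambda$. The resulting inequality is determinate, since $F$ is continuous and $C$-monotone and each weight has exactly one solution.

The map $\sigma:\Lambda\to S(F,K)$ is a continuous surjection of compact metric spaces, hence a quotient map. So is its restriction to $\Lambda^\circ$, onto its image, because $\Lambda^\circ$ is an open union of fibres. By Proposition 1, this image is $S^P(F,K)$. A radial homeomorphism maps $\Lambda^\circ$ onto $H$ and fixes $B$ pointwise. Hence $S^P(F,K)$ is homeomorphic to $\mathbb R^3/G_0$.

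Suppose that $\mathbb R^3/G_0$ embeds in $\mathbb R^3$. Composing the embedding with the quotient map gives a map to which Lemma 2 applies. So the image of the embedding is open, and $\mathbb R^3/G_0$ is a 3-manifold. By Proposition 3 ii), it is homeomorphic to $\mathbb R^3$, contrary to Proposition 3 iii).

The remaining assertions follow because $S^P(F,K)\subseteq S(F,K)$ and every efficient frontier in $\mathbb R^4$ embeds in $\mathbb R^3$. ∎

## 4. Sharpness: Some Remarks

The auxiliary variable in Theorem 1 iii) cannot be dropped, even if arbitrary maps are allowed.

*Example 2.* With the notation of Example 1, let $\Gamma=\{(t,x)\mid0\le x\le t\le1\}$. This set is convex, hence closed under uncorrelated averaging. Suppose that $\Gamma=\Gamma(F,K)$ with $K\subseteq\mathbb R$.

For $0<y<t\le1$, both $0$ and $t$ are solutions for the weight $\lambda=(t,1-t)$, so $\lambda^\top F(y)=0$. Letting $t$ vary, we find that $F=0$ on $(0,1)$. For $y\notin(0,1)$, the numbers $y-\frac12$ and $y-\frac34$ have the same sign. Thus $(\frac12,\frac12)\in\Gamma$ implies $(\frac12,\frac34)\in\Gamma$, a contradiction.

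*Remark 2.* A solution graph which projects onto $\Lambda$ is produced by a smooth Jacobian (Theorem 1) and also by an affine monotone map (Theorem 2). One cannot in general ask for a map that is both a Jacobian and monotone. If a continuous $C$-monotone Jacobian produced the graph of Theorem 5, its inequality would be determinate. Proposition 2 i) would then embed the solution set in $\mathbb R^3$.

*Remark 3.* For $l\ge5$, one additional criterion always suffices. Halverson and Repovš [11] proved that $(\mathbb R^d/G)\times\mathbb R$ is a manifold whenever $d\ge4$ and $G$ is a usc decomposition of $\mathbb R^d$ into compact convex sets. By the cell-like approximation theorem (see [7]), this manifold is homeomorphic to $\mathbb R^{d+1}$. The first part of the proof of Theorem 3 is valid for every $l$, and so embeds the solution set of a determinate inequality in $\mathbb R^l$. If this set is nonempty, Proposition 2 realizes it, up to homeomorphism, by a determinate Jacobian inequality with $l+1$ criteria. We do not know whether $l$ criteria suffice when $l\ge5$.

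*Remark 4.* The feasible sets in Theorems 2, 4 and 5 need not be polyhedral, and the maps constructed there are monotone but not strictly monotone. Whether the phenomenon of Theorem 5 can occur for the strongly monotone inequalities of [16] is left open.
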